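\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}

\newcommand{\bo}[1]{\mathbf{#1}}
\newcommand{\K}{\bo K}
\newcommand{\X}{\bo X}
\newcommand{\B}{\bo B}
\newcommand{\D}{\bo D}
\newcommand{\I}{\bo I}
\newcommand{\T}{\bo T}
\newcommand{\W}{\bo W}
\newcommand{\z}{\bo z}
\newcommand{\e}{\bo e}
\newcommand{\M}{\boldsymbol\Sigma}
\newcommand{\tha}{\boldsymbol\theta}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\gam}{\gamma}
\newcommand{\lam}{\lambda}
\newcommand{\hop}{\mathrm H}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\PDH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\mV}{\mathcal V}
\newcommand{\C}{\mathbb C}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}

\begin{document}
\title{Regularized $M$-estimators of scatter matrix:\\ a necessary and sufficient condition for uniqueness}
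\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regularized $M$-estimator of scatter minimizes a robust cost, built from a loss $\rho$ with weight $\be$, plus a multiple of the trace of the precision matrix. Ollila and Tyler (2014) proved that the minimizer is unique for every sample if $\rho$ is nondecreasing, bounded below and geodesically convex. We replace geodesic convexity by a strictly weaker condition that is both necessary and sufficient: $\be\rho(t)-\ln t$ must be a convex function of $(t^\gam-1)/\gam$ for some $\gam\in[0,1]$, and must have no decreasing affine piece. Geodesic convexity is the limiting case $\gam=0$, and every exponent in $[0,1]$ is needed. The criterion is the same in all dimensions and requires no differentiability. For smooth losses that may be unbounded below, such as Tyler's, the same criterion governs uniqueness, and we determine exactly the samples for which the estimator exists. It follows that redescending estimators, including some that reject outliers completely, are unique for every sample up to an explicit and sharp threshold on $\be$. We also give a certificate of global optimality for use beyond this threshold, and a global linear rate for the fixed-point algorithm.
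\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{daptive} detectors, beamformers and classifiers are often trained on data that are both scarce and contaminated. Given centered observations $\z_1,\ldots,\z_n\in\C^p$, the $M$-estimators of scatter \cite{maronna,tyler} guard against contamination by giving each observation a weight $u(t)$ that depends on its squared Mahalanobis distance $t$. To make them available also when $n<p$, Ollila and Tyler \cite{ot} multiplied the loss $\rho$, where $\rho'=u$, by a constant $\be$ and added the penalty $\al\tr(\M^{-1})$ on the scatter matrix $\M$. By their Theorem~1, the penalized cost has a unique minimizer for every sample if $\rho$ is nondecreasing, bounded below and \emph{geodesically convex}, that is, convex in $\ln t$. Their Theorems~2 and~3 treat Tyler's loss $\rho(t)=p\ln t$.

For a smooth loss, geodesic convexity says that $\psi(t)=tu(t)$ is nondecreasing. This assumption goes back to \cite{maronna,kt}, and its geometric meaning was developed in \cite{wiesel,zwg}. It has been retained as the theory of penalized estimators has grown. The regularized Tyler's estimator was studied in \cite{pascal} and by Sun, Babu and Palomar \cite{sbp}, who found the exact condition on the sample for its existence. D\"umbgen and Tyler \cite{dt} and, recently, Yi and Tyler \cite{yt} allow general geodesically convex penalties, with a loss that is again geodesically convex. The assumption has a price. It excludes every \emph{redescending} loss, by which we mean a nonconstant loss with $\psi(t)\to0$ as $t\to\infty$. In particular, it forbids giving zero weight to a gross outlier.

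In this paper we determine which nondecreasing losses give a unique estimator for every sample. For a differentiable loss that is bounded below, and apart from one degenerate case described in Condition~\ref{c:new}, the answer is that
\begin{equation}\label{eq:intro}
\frac{\be\psi(t)-1}{t^{\gam}}\ \text{ is nondecreasing for some }\gam\in[0,1].
\end{equation}
The condition of \cite{ot} is the case $\gam=0$. For the additional losses admitted by \eqref{eq:intro}, the penalized cost is in general not geodesically convex. We show that it is convex along the paths traced by weighted matrix power means, and that \eqref{eq:intro} cannot be relaxed. For example, the biweight $u(t)=(1-t)_+^2$ gives a unique estimator for every sample, in any dimension, if and only if $\be\le27/8$.

Several ingredients come from earlier work. The matrix power means belong to the theory of Kubo and Ando \cite{ka}, and Ohara \cite{ohara} related them to the geodesics of a family of affine connections. The closest precedent for our necessity argument is the work of Barczy and P\'ales \cite{bp1,bp2} on estimating equations for a \emph{scalar} parameter. They characterize uniqueness by means of weighted two-point samples. Under smoothness and richness assumptions, they also show that uniqueness forces the equation to become monotone after multiplication by a positive function of the parameter. We too use two-point samples. In our problem the multiplier turns out to be a power, no smoothness is needed, and the resulting scalar condition is sufficient in every dimension. Our eigenvalue bounds adapt an argument of Tyler and Yi \cite{ty}, and our rate of convergence uses the relative convexity technique of \cite{lfn}.

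Section~\ref{s:pre} fixes the setting. Section~\ref{s:main} contains the characterization, Theorem~\ref{t:main}. Section~\ref{s:tyl} extends it to losses that are not bounded below. Redescending estimators and their computation are the subject of Section~\ref{s:red}, and Section~\ref{s:ex} gives examples. The longer proofs are in the Appendix.

{\it Notations:} $\PDH(p)$ is the set of positive definite Hermitian $p\times p$ matrices, and inequalities between Hermitian matrices refer to the semidefinite order. We write $|\cdot|$ for the determinant of a matrix, $\lam_{\max}$ for its largest eigenvalue, $\|\cdot\|$ for the Euclidean norm and $\e_1,\ldots,\e_p$ for the standard basis. All statements and proofs hold unchanged for real data.

\section{Preliminaries}\label{s:pre}

\subsection{Regularized $M$-estimators}

Throughout, $p\ge1$ and $\al,\be>0$ are fixed, and $\rho:(0,\infty)\to\mathbb R$ is \emph{continuous and nondecreasing}. A \emph{sample} is a list of any number $n\ge1$ of nonzero vectors in $\C^p$, with repetitions allowed. In terms of the precision matrix $\K=\M^{-1}\in\PDH(p)$, the penalized cost of \cite{ot} is
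\begin{equation}\label{eq:cost}
\cL(\K)=\frac\be n\sum_{i=1}^n\rho(\z_i^\hop\K\z_i)-\ln|\K|+\al\tr(\K).
\end{equation}
The Kullback--Leibler penalty gives a multiple of \eqref{eq:cost} with $\al+\be=1$, and a positive definite shrinkage target is reduced to $\I$ by a linear change of variables. Both variants are therefore covered.

If $\rho$ is differentiable, put $u=\rho'$ and $\psi(t)=tu(t)$. The critical points of $\cL$ are then the solutions of the estimating equation
\begin{equation}\label{eq:est}
\K^{-1}=\T(\K):=\frac\be n\sum_{i=1}^nu(\z_i^\hop\K\z_i)\z_i\z_i^\hop+\al\I .
\end{equation}
With $t_i=\z_i^\hop\K\z_i$ and the unit vectors $\tha_i=\K^{1/2}\z_i/\sqrt{t_i}$, this reads
\begin{equation}\label{eq:est2}
\I=\frac\be n\sum_{i=1}^n\psi(t_i)\tha_i\tha_i^\hop+\al\K .
\end{equation}
Our results are expressed through the function
\[
G(t)=\be\rho(t)-\ln t .
\]

\subsection{Power convexity}

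For real $\gam\ne0$ let $\tau_\gam(t)=(t^\gam-1)/\gam$, and let $\tau_0(t)=\ln t$. Each $\tau_\gam$ is strictly increasing, and
\begin{equation}\label{eq:tau}
\tau_\gam(tx)-\tau_\gam(t)=t^\gam\tau_\gam(x).
\end{equation}
A function is \emph{$\gam$-convex} on an interval if it is a convex function of $\tau_\gam(t)$ there. The interval is $(0,\infty)$ unless stated otherwise. The three-point inequality that defines $\gam$-convexity depends continuously on $\gam$, so the set of exponents for which a given function is $\gam$-convex is closed. A differentiable function $f$ is $\gam$-convex if and only if $t^{1-\gam}f'(t)$ is nondecreasing.

\subsection{Samples on the coordinate axes}\label{s:axes}

Suppose that $\z_i=\sqrt{a_i}\,\e_{j(i)}$ with $a_i>0$. By Hadamard's inequality,
\begin{gather}
\cL(\K)\ge\sum_{j=1}^pf_j(K_{jj}),\label{eq:had}\\
f_j(k)=\frac\be n\sum_{i:\,j(i)=j}\rho(a_ik)-\ln k+\al k,\notag
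\end{gather}
with equality exactly for diagonal $\K$. The global minimizers of $\cL$ are thus the diagonal matrices whose $j$th entry minimizes $f_j$ for each $j$. For differentiable $\rho$, a diagonal $\K$ solves \eqref{eq:est} if and only if $f_j'(K_{jj})=0$ for all $j$. If axis $j$ carries a fraction $\mu>0$ of the sample, then $f_j$ is the cost of a one-dimensional sample with $\mu\be$ in place of $\be$. If the axis is empty, $f_j$ has the single minimizer and critical point $1/\al$.

Up to a constant, the cost of a one-dimensional sample is $F(k)+\al k$, where
\begin{equation}\label{eq:profile}
F(k)=\frac1n\sum_{i=1}^nG(a_ik).
\end{equation}
We call any function of the form \eqref{eq:profile} a \emph{profile}. Multiplying every $a_i$ by $\al/\al'$ and substituting $k'=\al k/\al'$ turns the cost into $F(k')+\al'k'$. Hence, although $\al$ is fixed, the one-dimensional samples realize $F(k)+\al'k$ for every profile $F$ and every $\al'>0$.

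\section{Uniqueness and power convexity}\label{s:main}

The hypothesis used in \cite{ot,dt,yt} is the following.

\begin{condition}\label{c:old}
The function $\rho(e^x)$ is convex in $x\in\mathbb R$.
\end{condition}

We replace it by a condition on $G$.

\begin{condition}\label{c:new}
{\rm(a)} $G$ is $\gam$-convex for some $\gam\in[0,1]$.
{\rm(b)} There is no nondegenerate interval on which $G$ is affine with negative slope.
\end{condition}

For differentiable $\rho$, part (a) is \eqref{eq:intro}. If (a) holds with $\gam<1$, then (b) is automatic, because $t$ is a strictly convex function of $\tau_\gam(t)$. So Condition~\ref{c:old} is precisely Condition~\ref{c:new} with $\gam=0$.

Geodesic convexity of the penalized cost cannot take us beyond Condition~\ref{c:old}. Indeed, for a single observation $\z$, the cost along the geodesic $\K=t\I/\|\z\|^2$ is $\be\rho(t)-p\ln t+\al pt/\|\z\|^2$ up to a constant. If this is convex in $\ln t$ for all $\z$, then letting $\|\z\|\to\infty$ gives Condition~\ref{c:old}. We therefore use other paths.

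\subsection{Sufficiency}

For $\gam\in[0,1]$ put $\phi_\gam(x)=\tau_\gam(x)-\ln x$. Since $\phi_\gam(1)=0$ and $\phi_\gam'(x)=(x^\gam-1)/x$, this function is nonnegative, nonincreasing on $(0,1]$ and nondecreasing on $[1,\infty)$. The next inequality shows that the determinant term makes up for the missing convexity of the loss, whatever the dimension.

\begin{lemma}\label{l:supp}
Let $G$ be $\gam$-convex with $\gam\in[0,1]$, and let $t>0$. There is a number $v\ge0$ such that, for all $d_1,\ldots,d_p>0$, all probability vectors $(\pi_1,\ldots,\pi_p)$ and $x=\sum_j\pi_jd_j$,
\begin{multline}\label{eq:supp}
\be\rho(tx)-\be\rho(t)-\sum_j\ln d_j\\
\ge\sum_j(v\pi_j-1)\tau_\gam(d_j)+E,
\end{multline}
where $E=\sum_j\phi_\gam(d_j)-\phi_\gam(x)\ge0$. If $\gam=1$, $E=0$ and the $d_j$ are not all equal to $1$, then $d_j\ne1$ for exactly one index $j$, and $\pi_j=1$ for that index.
\end{lemma}

\begin{proof}
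Take a supporting line at $\tau_\gam(t)$ to $G$, viewed as a function of $\tau_\gam$. By \eqref{eq:tau}, there is a real $v$ with $G(tx)-G(t)\ge(v-1)\tau_\gam(x)$ for all $x>0$. Equivalently,
\[
\be\rho(tx)-\be\rho(t)\ge v\tau_\gam(x)-\phi_\gam(x).
\]
For $x<1$ the left side is at most $0$, so $v\ge\phi_\gam(x)/\tau_\gam(x)$. Letting $x\uparrow1$ gives $v\ge0$. Since $\tau_\gam$ is concave, $v\tau_\gam(x)\ge v\sum_j\pi_j\tau_\gam(d_j)$. Adding the identities $-\ln d_j=\phi_\gam(d_j)-\tau_\gam(d_j)$ yields \eqref{eq:supp}.

As $x$ lies between the smallest and the largest $d_j$,
\[
\phi_\gam(x)\le\max_j\phi_\gam(d_j)\le\sum_j\phi_\gam(d_j),
\]
so $E\ge0$. Let $\gam=1$ and $E=0$. Equality in the second step allows at most one $d_j\ne1$. For that index $x=1+\pi_j(d_j-1)$. Since $\phi_1$ is strictly monotone between $1$ and $d_j$, equality in the first step forces $\pi_j=1$.
\end{proof}

Given $\K_0,\K_1\in\PDH(p)$, choose an invertible $\B$, with columns $\bo b_j$, such that $\K_0=\B\B^\hop$ and $\K_1=\B\,\diag(\lam_j)\B^\hop$. The \emph{power mean path} is
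\begin{equation}\label{eq:path}
\K_s=\B\,\diag\big(\lam_j(s)\big)\B^\hop,\quad
\tau_\gam\big(\lam_j(s)\big)=s\,\tau_\gam(\lam_j),
\end{equation}
for $0\le s\le1$. It is the Riemannian geodesic when $\gam=0$ and the line segment when $\gam=1$.

\begin{lemma}\label{l:path}
Let Condition~\ref{c:new} hold with exponent $\gam$. If $\K_0\ne\K_1$, then $s\mapsto\cL(\K_s)$ is convex and not constant. Consequently, any local minimizer or critical point of $\cL$ is its only global minimizer.
\end{lemma}

\begin{proof}
Let $w_{ij}=|\bo b_j^\hop\z_i|^2$. Up to a constant,
\begin{gather}
\cL(\K_s)=\frac1n\sum_i\ell_i(s)+\al\sum_j\|\bo b_j\|^2\lam_j(s),\label{eq:split}\\
\ell_i(s)=\be\rho\Big(\sum_jw_{ij}\lam_j(s)\Big)-\sum_j\ln\lam_j(s).\notag
\end{gather}
Fix $i$ and $s_0\in(0,1)$, and apply Lemma~\ref{l:supp} with
\[
t=\sum_jw_{ij}\lam_j(s_0),\quad \pi_j=\frac{w_{ij}\lam_j(s_0)}t,\quad d_j=\frac{\lam_j(s)}{\lam_j(s_0)}.
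\]
By \eqref{eq:tau}, $\tau_\gam(d_j)=(s-s_0)\lam_j(s_0)^{-\gam}\tau_\gam(\lam_j)$. Hence
\begin{equation}\label{eq:line}
\ell_i(s)\ge\ell_i(s_0)+C_i(s-s_0)+E_i(s),
\end{equation}
where $E_i(s)\ge0$ and $C_i$ does not depend on $s$. Thus the continuous function $\ell_i$ has a supporting line at every interior point, and is convex. Each $\lam_j(s)$ is also convex, and strictly so if $\gam<1$ and $\lam_j\ne1$. This proves convexity.

Suppose that $\cL(\K_s)$ is constant. Then every summand in \eqref{eq:split} is affine, so $\gam=1$, and \eqref{eq:line} forces $E_i\equiv0$ for all $i$. By the last part of Lemma~\ref{l:supp}, only one $\lam_j$ differs from $1$, say $\lam_1$, and $w_{ij}=0$ for all $i$ and all $j\ge2$. Therefore $\ell_i(s)=G(w_{i1}\lam_1(s))+\ln w_{i1}$. The functions $\lam\mapsto G(w_{i1}\lam)$ are then affine between $1$ and $\lam_1$, and their slopes average to $-\al\|\bo b_1\|^2<0$. This contradicts Condition~\ref{c:new}(b).

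Finally, let $\K_0$ be a local minimizer or a critical point, and let $\K_1\ne\K_0$. The convex function $\cL(\K_s)$ has a nonnegative right derivative at $0$ and is not constant. Hence $\cL(\K_1)>\cL(\K_0)$.
\end{proof}

\subsection{Necessity}

Say that a continuous function $F$ on $(0,\infty)$ has \emph{property} (S) if there is a threshold $k_*\in(0,\infty]$ such that $F$ is convex and strictly decreasing on $(0,k_*)$, and $k_*$, if finite, is a global minimizer of $F$. No convexity or monotonicity is required beyond $k_*$. The following two lemmas are proved in the Appendix.

\begin{lemma}\label{l:S}
Let $\rho$ be bounded below and let $F$ be a profile. Suppose that for every $\al'>0$ the global minimizers of $F(k)+\al'k$ form an interval, possibly a single point. Then $F$ has property {\rm(S)}.
\end{lemma}

\begin{lemma}\label{l:nec}
If every profile has property {\rm(S)}, then $G$ is $\gam$-convex for some $\gam\in[0,1]$.
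\end{lemma}

Lemma~\ref{l:nec}, which does not require $\rho$ to be bounded below, is the step that produces the exponent. We can now state the main result.

\begin{theorem}\label{t:main}
Let $\rho$ be continuous, nondecreasing and bounded below. For any $p\ge1$ and $\al,\be>0$, the following are equivalent.
\begin{itemize}
\item[(i)] Condition~\ref{c:new} holds.
\item[(ii)] For every sample, $\cL$ has exactly one global minimizer.
\item[(iii)] For every sample, $\cL$ has exactly one local minimizer.
\end{itemize}
If $\rho$ is differentiable, they are also equivalent to:
\begin{itemize}
\item[(iv)] For every sample, \eqref{eq:est} has exactly one solution.
\end{itemize}
Moreover, if Condition~\ref{c:new}{\rm(a)} fails, then for some $n$ there is a nonempty open set of samples in $(\C^p)^n$ for which $\cL$ has at least two local minimizers.
\end{theorem}

\begin{proof}
For every sample,
\begin{equation}\label{eq:coer}
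\cL(\K)\ge\be\inf\rho-\ln|\K|+\al\tr(\K).
\end{equation}
As observed in \cite{ot}, the right side has compact sublevel sets in $\PDH(p)$. So a global minimizer exists, and each of (iii) and (iv) implies (ii). By Lemma~\ref{l:path}, (i) implies the other statements. It remains to show that (ii) fails when (i) does.

Suppose first that (a) holds and that $G$ has constant slope $-b<0$ on an interval. Take the single observation $\sqrt a\,\e_1$ with $a=\al/b$. The function $G(ak)+\al k$ is $\gam$-convex and is constant on an interval, so every point of that interval is a global minimizer. By \eqref{eq:had}, (ii) fails.

Suppose next that (a) fails. By Lemmas~\ref{l:S} and~\ref{l:nec} and Section~\ref{s:axes}, there are a sample on the first axis and numbers $k_1<k_2<k_3$ such that $k_1$ and $k_3$ minimize $f_1$ and $k_2$ does not. Then $\K^{(r)}=\diag(k_r,1/\al,\ldots,1/\al)$, $r=1,3$, are two global minimizers, and (ii) fails.

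For this sample let $L_0=\min\cL$. By \eqref{eq:had}, there is a $\delta>0$ such that $\cL\ge L_0+2\delta$ on the slice $\{K_{11}=k_2\}$. By \eqref{eq:coer}, there is a compact set outside which the cost of \emph{every} sample exceeds $L_0+2\delta$. A small enough perturbation of the sample changes the cost on this compact set by less than $\delta$. The perturbed cost is then below $L_0+\delta$ at $\K^{(1)}$ and $\K^{(3)}$, and above $L_0+\delta$ on the slice. Its minima over $\{K_{11}\le k_2\}$ and over $\{K_{11}\ge k_2\}$ are attained off the slice, and give two local minimizers.
\end{proof}

The last assertion shows that Condition~\ref{c:new}(a) remains necessary for (iii) and (iv) if only samples in general position are considered. Theorem~\ref{t:main} also remains true if zero observations are allowed, with $\rho(0)=\rho(0+)$. Such an observation contributes $\ell_i(s)=\be\rho(0)-\sum_j\ln\lam_j(s)$ to \eqref{eq:split}. This is convex, and strictly convex when $\gam=1$, so Lemma~\ref{l:path} still holds.

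\section{Losses of Tyler's type}\label{s:tyl}

When $\rho$ is not bounded below, existence can depend on the sample. For $\kappa\ge0$ consider the following requirement, in which $\mV=\C^p$ is included.

\vspace*{.2cm}\noindent
{\bf Condition A$(\kappa)$.} Every subspace $\mV\ne\{\bo 0\}$ of $\C^p$ satisfies $\kappa\,\#\{i:\z_i\in\mV\}/n<\dim\mV$.
\vspace*{.2cm}

The next theorem, proved in the Appendix, covers all smooth nondecreasing losses.

\begin{theorem}\label{t:tyl}
Let $\rho$ be nondecreasing and continuously differentiable, and put $m=\be\inf_{t>0}\psi(t)$.
\begin{itemize}
\item[a)] If $m\ge p$, then \eqref{eq:est} has no solution for any sample.
\item[b)] If $m<p$, then \eqref{eq:est} has at most one solution for every sample if and only if Condition~\ref{c:new} holds. In that case a solution is the only global minimizer of $\cL$.
\item[c)] If $m\ge1$, Conditions~\ref{c:old} and~\ref{c:new} are equivalent. Under them, a solution exists if and only if the sample satisfies Condition~A$(m)$.
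\item[d)] If $m<1$ and Condition~\ref{c:new} holds, then $G'(0+)$ exists in $[-\infty,0)$. A solution fails to exist if and only if the sample spans a one-dimensional subspace and
\begin{equation}\label{eq:exc}
\al+G'(0+)\,\frac1n\sum_{i=1}^n\|\z_i\|^2\ge0 .
\end{equation}
\end{itemize}
\end{theorem}

For Tyler's loss, $m=p\be$ and $G'(t)=(p\be-1)/t$. Part d) then reduces to \cite[Theorem~2]{ot}, and part c) reduces to \cite[Theorem~3]{ot} in the sharp form due to \cite{sbp}. Sufficient subspace conditions for existence with general losses are also given in \cite{sbp}. The main addition here is b), which shows that the list of losses is complete.

\section{Redescending regularized $M$-estimators}\label{s:red}

In this section $\rho$ is continuously differentiable and bounded below. Let $\bar\psi=\sup_t\psi(t)$. Let $c$ be the smallest nonnegative constant for which $\rho(t)-c\ln t$ is convex, with $c=\infty$ if there is none. For a twice differentiable loss,
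\[
c=\sup_{t>0}\big(-t^2u'(t)\big)_+ .
\]
If $\bar\psi$ and $c$ are finite, then $u(t)-c/t$ is nondecreasing and tends to $0$ as $t\to\infty$. Hence $\bar\psi\le c$.

\begin{corollary}\label{cor}
Let $\psi$ be bounded and fail to be nondecreasing. Then Condition~\ref{c:new}{\rm(a)} holds if and only if $\be c\le1$. Statements {\rm(ii)--(iv)} of Theorem~\ref{t:main} are true if $\be c<1$ and false if $\be c>1$. If $\be c=1$, they are equivalent to Condition~\ref{c:new}{\rm(b)}.
\end{corollary}

\begin{proof}
By the definition of $c$, the function $G$ is convex if and only if $\be c\le1$, and it is strictly convex if $\be c<1$. It suffices to show that (a) implies convexity of $G$. The exponent in (a) is positive, since $\psi$ fails to be nondecreasing. So the nondecreasing function $h(t)=t^{-\gam}(\be\psi(t)-1)$ tends to $0$ as $t\to\infty$, and $h\le0$. Thus $-G'(t)=t^{\gam-1}(-h(t))$ is a product of nonnegative nonincreasing functions, and $G$ is convex.
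\end{proof}

\subsection{Conditions that depend on the sample}

The threshold $1/c$ is dictated by samples concentrated near a line. A much larger $\be$ is admissible when the directions of the observations are spread out. For $c<\infty$ define
\[
\W(\K)=\frac1n\sum_{i=1}^n\tha_i\tha_i^\hop,\qquad q(\K)=\be c\,\lam_{\max}(\W(\K)).
\]
Let $\sigma=\lam_{\max}(\W(\I))\in[1/p,1]$ be the largest eigenvalue of the spatial sign covariance matrix. We measure errors by the divergence
\[
\Delta(\X,\K)=\tr(\K^{-1}\X)-\ln|\K^{-1}\X|-p,
\]
which is positive unless $\X=\K$. Linearizing the loss terms of $\cL$ at $\K$ gives
\[
Q_\K(\X)=\cL(\K)+\tr\{\T(\K)(\X-\K)\}-\ln|\K^{-1}\X| .
\]
Writing $\K^+=\T(\K)^{-1}$, we have
\begin{equation}\label{eq:three}
Q_\K(\X)=Q_\K(\K^+)+\Delta(\X,\K^+).
\end{equation}

\begin{lemma}\label{l:low}
If $c<\infty$, then for all $\K,\X\in\PDH(p)$,
\[
\cL(\X)\ge Q_\K(\X)-q(\K)\Delta(\X,\K).
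\]
\end{lemma}

\begin{proof}
Let $\D=\K^{-1/2}\X\K^{-1/2}$ and $x_i=\tha_i^\hop\D\tha_i$. Then $\z_i^\hop\X\z_i=t_ix_i$ and $\Delta(\X,\K)=\tr\,\phi_1(\D)$. The tangent inequality for the convex function $\rho-c\ln$ gives
\[
\rho(t_ix_i)\ge\rho(t_i)+\psi(t_i)(x_i-1)-c\,\phi_1(x_i).
\]
By Jensen's inequality in an eigenbasis of $\D$, we have $\phi_1(x_i)\le\tha_i^\hop\phi_1(\D)\tha_i$. Averaging over $i$ yields $\cL(\X)\ge Q_\K(\X)-\be c\,\tr\{\W(\K)\phi_1(\D)\}$. The claim follows because $\phi_1(\D)\ge0$.
\end{proof}

\begin{theorem}\label{t:spread}
Let $\bar\psi$ and $c$ be finite.
\begin{itemize}
\item[a)] A solution $\hat\K$ of \eqref{eq:est} with $q(\hat\K)<1$ is the only global minimizer of $\cL$.
\item[b)] If $\be\sigma(c+\bar\psi)<1$, then \eqref{eq:est} has exactly one solution.
\item[c)] Suppose that $\psi$ fails to be nondecreasing. For every rational $\sigma_0\in[1/p,1]$ with $\be\sigma_0c>1$, there is a sample with $\sigma=\sigma_0$ for which $\cL$ has two distinct global minimizers, both with $q=\be\sigma_0c$.
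\end{itemize}
\end{theorem}

\begin{proof}
a) Since $\hat\K^+=\hat\K$, Lemma~\ref{l:low} and \eqref{eq:three} give $\cL(\X)-\cL(\hat\K)\ge(1-q(\hat\K))\Delta(\X,\hat\K)$.

b) As in \cite{ty}, the bound $t_i\ge\|\z_i\|^2/\lam_{\max}(\K^{-1})$ gives
\[
\al\I\le\T(\K)\le\big\{\al+\be\bar\psi\sigma\,\lam_{\max}(\K^{-1})\big\}\I .
\]
Hence, whenever $\be\bar\psi\sigma<1$, the set
\begin{equation}\label{eq:box}
\mathcal C=\Big\{\K:\ \al\I\le\K^{-1}\le\frac{\al}{1-\be\bar\psi\sigma}\I\Big\}
\end{equation}
contains every solution and is mapped into itself by $\K\mapsto\K^+$. The same bound on $t_i$ gives $\W(\K)\le\lam_{\max}(\K^{-1})\K^{1/2}\W(\I)\K^{1/2}$. For $\K\in\mathcal C$ it follows that
\begin{equation}\label{eq:qs}
q(\K)\le q_\sigma:=\frac{\be c\sigma}{1-\be\bar\psi\sigma}<1 .
\end{equation}
A solution exists by \eqref{eq:coer}, and a) applies to every solution.

c) By Corollary~\ref{cor}, some one-dimensional sample has two global minimizers when $\be$ is replaced by $\sigma_0\be$. Put copies of it on the first axis so that they form a fraction $\sigma_0$ of the sample, and divide the remaining observations equally among the other axes. By \eqref{eq:had} there are two diagonal global minimizers. For any diagonal $\K$, the matrix $\W(\K)$ is diagonal and its entries are the fractions on the axes. The largest of these is $\sigma_0$.
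\end{proof}

By c), the constant $1$ in the certificate a) cannot be increased. Since $\bar\psi\le c$, the range of $\be$ in b) is within a factor of two of the best possible in terms of $\sigma$. For orthogonal observations $\sigma=1/n$, and for directions forming a tight frame $\sigma=1/p$. In these cases $\be$ may grow in proportion to $\min(n,p)$.

\subsection{Convergence of the fixed-point algorithm}

The algorithm of \cite{ot} is
\begin{equation}\label{eq:alg}
\K_{(l+1)}=\T(\K_{(l)})^{-1},\qquad l=0,1,\ldots
\end{equation}
For concave losses satisfying Condition~\ref{c:old}, its convergence is treated in \cite{ot,yt}. For Tyler's loss with sufficiently strong shrinkage, a linear rate is given in \cite{gln}. The following result is proved in the Appendix.

\begin{theorem}\label{t:alg}
Let $\rho$ be nondecreasing, concave, continuously differentiable and bounded below.
\begin{itemize}
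\item[a)] Condition~\ref{c:new} holds if and only if, for every sample, \eqref{eq:alg} converges to a limit that does not depend on $\K_{(0)}$. The limit is then the global minimizer $\hat\K$.
\item[b)] If $\be c<1$, then for every sample and every $\K_{(0)}$,
\[
\Delta(\hat\K,\K_{(l)})\le(\be c)^l\,\Delta(\hat\K,\K_{(0)}).
\]
If $\be\sigma(c+\bar\psi)<1$ and $\K_{(0)}=\I/\al$, the same bound holds with $q_\sigma$ in place of $\be c$.
\end{itemize}
\end{theorem}

\section{Examples}\label{s:ex}

\subsection{Standard redescending weights}

Table~\ref{tab} lists three weights, none of which satisfies Condition~\ref{c:old}. For them $-t^2u'(t)$ equals $2t^2(1-t)_+$, $t^2e^{-t}$ and $2t^2/(1+t)^3$, with maxima only at $t=2/3$, $t=2$ and $t=2$ respectively. So $G$ is strictly convex even when $\be c=1$, and Corollary~\ref{cor} gives the last column. Replacing $u(t)$ by $u(t/r)$ multiplies both $\bar\psi$ and $c$ by $r$.

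\begin{table}[!ht]
\caption{Exact range of $\be$ giving uniqueness for every sample}\label{tab}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcccc}
\hline
Weight & $u(t)$ & $\bar\psi$ & $c$ & Range\\
\hline
Biweight & $(1-t)_+^2$ & $4/27$ & $8/27$ & $\be\le27/8$\\
Welsch & $e^{-t}$ & $1/e$ & $4/e^2$ & $\be\le e^2/4$\\
Geman--McClure & $(1+t)^{-2}$ & $1/4$ & $8/27$ & $\be\le27/8$\\
\hline
\end{tabular}
\end{table}

For the biweight with $\be=27/8$, \eqref{eq:box} gives $\al\I\le\hat\M\le2\al\I$. The estimator is thus unique for all data, and it gives weight zero to every observation with $\|\z_i\|^2\ge2\al$. Lighter shrinkage is covered by Theorem~\ref{t:spread}b), which allows $\be<9/(4\sigma)$. To see uniqueness fail, take $\be=9/2$ and one observation $\z$ with $\|\z\|^2=\al$. The three scatter matrices
\[
\al\I,\qquad\al\I+\tfrac12\z\z^\hop,\qquad\al\I+2\z\z^\hop
\]
give $t=1$, $2/3$ and $1/3$, and the inverse of each solves \eqref{eq:est}.

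\subsection{Every exponent is needed}

Fix $\gam\in[0,1]$. Let $h(t)$ equal $-t^{-\gam}$ on $(0,1]$, $-t^{-2}$ on $[1,2]$, $-1/4$ on $[2,3]$ and $1$ on $[4,\infty)$, and interpolate linearly on $[3,4]$. Define $\be\psi(t)=1+t^\gam h(t)$. Then $\psi$ is continuous and nonnegative and vanishes on $(0,1]$, so the corresponding loss is nondecreasing and bounded below. Since $h$ is nondecreasing, $G$ is $\gam$-convex.

If $G$ is also $\eta$-convex, then $t^{\gam-\eta}h(t)$ is nondecreasing. On $[2,3]$ this forces $\eta\ge\gam$, and on $[4,\infty)$ it forces $\eta\le\gam$. So for $\gam<1$ this loss satisfies Condition~\ref{c:new} with the exponent $\gam$ and with no other.

For $\gam=1$, take the biweight with $\be=27/8$. At $t=2/3$ we have $G''=0$ and $G'=-9/8$. Hence $t^{1-\eta}G'(t)$ has a negative derivative there for every $\eta<1$, and $1$ is the only admissible exponent.

\section{Conclusions}

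Geodesic convexity of the loss is one endpoint of a family of conditions indexed by $\gam\in[0,1]$. Up to one degenerate case, this family describes exactly when a regularized $M$-estimator of scatter is unique for all samples. The other endpoint admits redescending estimators that have no spurious solutions and can be computed by the usual reweighting. The characterization concerns nondecreasing losses, the trace penalty, and all sample sizes at once. We have not determined the exact condition for a fixed $n$, and the sample-dependent bound of Theorem~\ref{t:spread}b) leaves a gap of at most a factor of two.

\appendix

\section*{Proof of Lemma~\ref{l:S}}

Since $\rho$ is bounded below, $F(k)\ge-\ln k-C$ for some $C$. So $F(k)+\al'k$ tends to $\infty$ at both ends of $(0,\infty)$, locally uniformly in $\al'>0$. Its set of minimizers $M(\al')$ is therefore a nonempty compact interval. Let $k_*$ be the supremum of the union of these intervals, and fix $k_0\in(0,k_*)$. The sets
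\[
\{\al':\max M(\al')\ge k_0\},\qquad\{\al':\min M(\al')\le k_0\}
\]
cover $(0,\infty)$. They are closed in $(0,\infty)$, because along a convergent sequence of values $\al'$ the minimizers stay in a compact set, and their limits are minimizers. The first set is nonempty by the definition of $k_*$. The second contains all large $\al'$. Indeed, for $\al'>1$ and $k\ge k_0$ we have $F(k)+\al'k\ge(\al'-1)k_0-C$, and this eventually exceeds $F(k_0/2)+\al'k_0/2$.

By connectedness the two sets share a point $\al'$, and then $k_0\in M(\al')$. Thus $F$ has a global supporting line of negative slope at every $k_0\in(0,k_*)$. It is therefore convex and strictly decreasing on $(0,k_*)$.

Suppose that $k_*<\infty$. For any $k>0$ and any $k'\in M(\al')\subset(0,k_*]$ we have $F(k)+\al'k\ge F(k')\ge F(k_*)$. Letting $\al'\downarrow0$ shows that $k_*$ minimizes $F$. \hfill$\square$

\section*{Proof of Lemma~\ref{l:nec}}

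The function $G$ is itself a profile. Let $t_*$ be its threshold in (S). If $t_*=\infty$, take $\gam=1$. Assume from now on that $t_*<\infty$.

\emph{Step 1: balancing two observations.} We claim that for any $0<s<t_*<t$ there is an $\omega\ge0$ such that
\begin{equation}\label{eq:bal}
G(tk)-G(t)\ge\omega\{G(s)-G(sk)\}\quad\text{for all }k>0 .
\end{equation}
For $w\in[0,1]$ let $F_w(k)=wG(sk)+(1-w)G(tk)$, and put $k_0=t_*/t<1$. Each $F_w$ is strictly decreasing on $(0,k_0]$. Consider the closed subsets of $[0,1]$
\begin{align*}
J_1&=\{w:F_w(k)\ge F_w(1)\text{ for all }k\le1\},\\
J_2&=\{w:F_w(k)\ge\textstyle\min_{[k_0,1]}F_w\text{ for all }k\ge1\}.
\end{align*}
For rational $w$, the function $F_w$ is a profile. If its threshold is at least $1$, then $w\in J_1$. Otherwise the threshold is a global minimizer lying in $[k_0,1]$, and $w\in J_2$. Hence $J_1\cup J_2=[0,1]$. Also $1\in J_1$ and $0\in J_2$, so some $w$ belongs to both sets. For this $w$, the point $k=1$ is a global minimizer of $F_w$. We have $w\ne1$, because $F_1(t_*/s)<F_1(1)$. This gives \eqref{eq:bal} with $\omega=w/(1-w)$.

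\emph{Step 2: the exponent.} Let $\Gamma$ be the set of real $\eta$ for which $G$ is $\eta$-convex on $(0,t_*)$. It is closed and contains $1$. Suppose that it contains some $\eta<0$, and fix $s_1<t_*$. Since $G$ is strictly decreasing on $(0,t_*)$, there is then a $b>0$ such that
\[
G(s)\ge G(s_1)+b\{\tau_\eta(s_1)-\tau_\eta(s)\}\quad\text{for }s<s_1 .
\]
The right side grows like $s^{-|\eta|}$ as $s\downarrow0$. But $\rho$ is nondecreasing, so $G(s)\le G(s_1)+\ln(s_1/s)$, a contradiction. Therefore $\gam:=\min\Gamma$ exists and lies in $[0,1]$.

\emph{Step 3: convexity beyond $t_*$.} Let $\eta<\gam$. Then $G$ is not $\eta$-convex on $(0,t_*)$. So, as a function of $\tau_\eta$, it rises above its chord on some interval $[s_1,s_2]\subset(0,t_*)$. The chord has slope $-b<0$, and $G+b\tau_\eta$ attains its maximum over $[s_1,s_2]$ at an interior point $s$. By \eqref{eq:tau},
\[
G(s)-G(sk)\ge b\,s^\eta\tau_\eta(k)\quad\text{for $k$ near }1 .
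\]
Combining this with \eqref{eq:bal}, we find for each $t>t_*$ that
\[
G(tk)-G(t)\ge\omega b\,(s/t)^\eta\{\tau_\eta(tk)-\tau_\eta(t)\}
\]
for $k$ near $1$. Thus, as a function of $\tau_\eta$, $G$ has a local supporting line at every point of $(t_*,\infty)$.

A continuous function with a local supporting line at every point of an open interval is convex. Otherwise, after subtracting a chord, it would have a positive maximum in the interior of the chord's interval. At the leftmost maximizer the supporting line would be horizontal. The function would then be constant near that point, which is impossible at a leftmost maximizer.

Hence $G$ is $\eta$-convex on $(t_*,\infty)$ for all $\eta<\gam$, and so it is $\gam$-convex there. By continuity, $G$ is $\gam$-convex on both $(0,t_*]$ and $[t_*,\infty)$. Since $t_*$ is a global minimizer, the left slope at $t_*$ is at most $0$ and the right slope is at least $0$. So $G$ is $\gam$-convex on $(0,\infty)$. \hfill$\square$

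\section*{Proof of Theorem~\ref{t:tyl}}

We need a coercivity lemma of the kind used in \cite{kt,ot,sbp}.

\begin{lemma}\label{l:coer}
Suppose that $\be\rho(t)\ge\kappa\min(\ln t,0)-C$ for all $t>0$, and that the sample satisfies Condition~A$(\kappa)$. Then $\cL$ attains its minimum.
\end{lemma}

\begin{proof}
Take a minimizing sequence. Denote the eigenvalues of its terms $\K$ by $\lam_1\le\cdots\le\lam_p$. Along a subsequence, corresponding orthonormal eigenvectors converge to a basis $\bo v_1,\ldots,\bo v_p$. Let $\mV_j$ be the span of $\bo v_1,\ldots,\bo v_j$ and let $N_j$ be the fraction of the sample in $\mV_j$, with $\mV_0=\{\bo 0\}$ and $N_0=0$. If $\z_i\in\mV_j\setminus\mV_{j-1}$, then $\bo v_j^\hop\z_i\ne0$, so eventually $\z_i^\hop\K\z_i\ge\epsilon\lam_j$ for a fixed $\epsilon>0$.

Put $y_j=\max(-\ln\lam_j,0)$ and $y_{p+1}=0$, so that $y_1\ge\cdots\ge y_{p+1}$. We have $\al\lam_j-\ln\lam_j\ge y_j+\al\lam_j/2-C_1$ for a constant $C_1$. Summation by parts gives, eventually and for another constant $C_2$,
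\begin{align*}
\cL(\K)-\frac\al2\tr(\K)+C_2&\ge\sum_j\{1-\kappa(N_j-N_{j-1})\}y_j\\
&=\sum_j(j-\kappa N_j)(y_j-y_{j+1})\\
&\ge\delta y_1,
\end{align*}
where $\delta=\min_j(j-\kappa N_j)>0$. So the eigenvalues stay bounded away from $0$ and $\infty$, and a further subsequence converges to a minimizer.
\end{proof}

\emph{Part a).} The trace of \eqref{eq:est2} gives $p\ge m+\al\tr(\K)>m$.

\emph{Part b).} Sufficiency and the last assertion follow from Lemma~\ref{l:path}. For necessity, assume that no sample has two solutions.

First let $m<1$, and let $F$ be a profile. By Section~\ref{s:axes}, the equation $F'(k)=-\al'$ has at most one root for each $\al'>0$. So the continuous function $F'$ is injective on the open set $U=\{F'<0\}$, and is strictly monotone on each component $(k_1,k_2)$ of $U$. Moreover $F'(k)\to0$ as $k\uparrow k_2$. This follows from continuity if $k_2<\infty$, and from $F'(k)\ge-1/k$ if $k_2=\infty$. Hence $F'$ is strictly increasing on the component. It follows that $k_1=0$, since otherwise $F'(k_1)=0$. Thus $U$ is either empty or an interval $(0,k_*)$ on which $F'$ is strictly increasing.

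For $F=G$ the set $U$ is nonempty because $m<1$. So $G'<0$ near $0$, and $U$ is nonempty for every profile. All profiles therefore have property (S), and Lemma~\ref{l:nec} gives Condition~\ref{c:new}(a). Part (b) of the condition holds because $G'$ is strictly increasing wherever it is negative.

Now let $1\le m<p$. For rational $\mu\in(0,1/m)$ put $\nu=(1-\mu)/(p-1)$. As $\mu\uparrow1/m$, we have $\nu m\to(m-1)/(p-1)<1$. So for $\mu$ near $1/m$ there is a $t_0$ with $\nu\be\psi(t_0)<1$. Set $k_0=\{1-\nu\be\psi(t_0)\}/\al$. For each $j\ge2$, place a fraction $\nu$ of the observations at $\sqrt{t_0/k_0}\,\e_j$. Then $f_j'(k_0)=0$. The remaining fraction $\mu$ can consist of copies of any one-dimensional sample, placed on the first axis. Each zero $k$ of $f_1'$ gives the solution $\diag(k,k_0,\ldots,k_0)$.

Hence the one-dimensional problem with $\mu\be$ in place of $\be$ never has two solutions. Since $\mu m<1$, the first case shows that $t^{-\gam_\mu}\{\mu\be\psi(t)-1\}$ is nondecreasing for some $\gam_\mu\in[0,1]$. Let $\mu\uparrow1/m$ along a sequence on which $\gam_\mu\to\gam$. The limit $t^{-\gam}\{\be\psi(t)/m-1\}$ is nondecreasing and nonnegative. Multiplying it by $t^\gam$ shows that $\psi$ is nondecreasing. So Condition~\ref{c:new} holds with exponent $0$.

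\emph{Part c).} If $m\ge1$, the function in \eqref{eq:intro} is nonnegative. If it is nondecreasing, so is its product with $t^\gam$, and hence so is $\psi$. The two conditions are therefore equivalent, and under them $m=\be\psi(0+)$.

Let $\K$ be a solution, let $\mV\ne\{\bo 0\}$ be a subspace, and let $\bo P$ be the orthogonal projection onto $\K^{1/2}\mV$. Multiplying \eqref{eq:est2} by $\bo P$ and taking the trace, as in \cite{sbp}, gives
\[
\dim\mV\ge m\,\#\{i:\z_i\in\mV\}/n+\al\tr(\bo P\K).
\]
The last term is positive, so A$(m)$ holds.

Conversely, A$(m)$ amounts to finitely many strict inequalities, so it implies A$(\kappa)$ for some $\kappa>m$. Since $\be\psi\le\kappa$ near $0$ and $\rho$ is nondecreasing, the lower bound required in Lemma~\ref{l:coer} holds. The resulting minimizer solves \eqref{eq:est}.

\emph{Part d).} Choose $t_0$ with $G'(t_0)<0$. The function $h(t)=t^{1-\gam}G'(t)$ is nondecreasing, and hence negative on $(0,t_0]$. So $G'=t^{\gam-1}h$ is negative and nondecreasing there, and $G'(0+)\in[-\infty,0)$ exists. This limit can be finite only if $\gam=1$. Also $G\ge G(t_0)$ on $(0,t_0]$, so the lower bound in Lemma~\ref{l:coer} holds with $\kappa=1$. A sample whose span has dimension at least two satisfies A$(1)$, and therefore has a solution.

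Suppose that the span has dimension one. After a unitary change of basis and a change of phases, $\z_i=\sqrt{a_i}\,\e_1$ with $a_i=\|\z_i\|^2$. Every $\T(\K)$ is then diagonal, so the solutions correspond to the zeros of $F'+\al$, with $F$ as in \eqref{eq:profile}. The left side of \eqref{eq:exc} is $F'(0+)+\al$. If this is negative, a zero exists, because $F'(k)+\al\ge\al-1/k>0$ for large $k$. If it is nonnegative, then $G'(0+)$ is finite and $G$ is convex. Condition~\ref{c:new}(b) then gives $G'(t)>G'(0+)$ for all $t>0$. Hence $F'+\al>0$ everywhere, and there is no solution. \hfill$\square$

\section*{Proof of Theorem~\ref{t:alg}}

a) We use the standard majorization argument; compare \cite{sbp,yt}. Concavity of $\rho$ gives $\cL\le Q_\K$. Since $Q_\K(\K)=\cL(\K)$, it follows from \eqref{eq:three} that
\[
\cL(\K^+)\le Q_\K(\K^+)=\cL(\K)-\Delta(\K,\K^+).
\]
By \eqref{eq:coer}, the iterates stay in a compact subset of $\PDH(p)$, and $\Delta(\K_{(l)},\K_{(l+1)})\to0$. Since $\T$ is continuous, every cluster point solves \eqref{eq:est}. Under Condition~\ref{c:new} the only solution is $\hat\K$, so the sequence converges to it. If Condition~\ref{c:new} fails, Theorem~\ref{t:main} provides a sample with two solutions, and each is a fixed point of \eqref{eq:alg}.

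b) Let $\hat\K$ be a global minimizer. By Lemma~\ref{l:low} and \eqref{eq:three},
\[
\cL(\hat\K)\ge Q_\K(\K^+)+\Delta(\hat\K,\K^+)-q(\K)\Delta(\hat\K,\K).
\]
Since $Q_\K(\K^+)\ge\cL(\K^+)\ge\cL(\hat\K)$, we obtain
\[
\Delta(\hat\K,\K^+)\le q(\K)\,\Delta(\hat\K,\K).
\]
We always have $q(\K)\le\be c$, because $\W(\K)\ge0$ has trace one. This proves the first bound. If $\be\sigma(c+\bar\psi)<1$ and $\K_{(0)}=\I/\al$, all iterates lie in the set \eqref{eq:box}, where \eqref{eq:qs} applies. \hfill$\square$

\end{document}
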